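# Distribution-Free Estimation for Misspecified Phase Retrieval and Other Non-Monotone Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Misspecified phase retrieval concerns models $\mathbb E[Y|X]=\varphi(X^\top\beta^*)$ with $X\in\mathbb R^d$ and an unknown non-monotone link $\varphi$. Existing sample-efficient algorithms need a Gaussian or similarly structured design. We show that estimating the regression function needs no such structure. Suppose that $Y$ is bounded, the scalar index $X^\top\beta^*$ is bounded or sub-Gaussian, and $\varphi$ is Lipschitz, piecewise monotone and crosses each level at most $k$ times. For fixed $k\ge2$ and fixed accuracy, we give a polynomial-time estimator that needs $\widetilde O(d^{k/2})$ observations, with no further condition on the law of $X$. In particular, $\widetilde O(d)$ observations suffice for links increasing in $|X^\top\beta^*|$. For an $s$-sparse unit vector $\beta^*$ and covariates with bounded moments of order $2k$, the sample size is $\widetilde O(s^k)$. Lower bounds for low-degree tests match both exponents over this class of links. For links increasing in $|X^\top\beta^*|$ we also recover the direction of $\beta^*$, under any unknown sub-Gaussian design with an independent Gaussian component.

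## 1 Introduction

Consider $n$ independent observations from a single index model (SIM)
$$Y=f(X^\top\beta^*,\varepsilon),\qquad \varphi(z):=\mathbb E f(z,\varepsilon),\tag{1.1}$$
where $f$ is unknown and $\varepsilon$ is independent of $X$. Write $Z=X^\top\beta^*$. For a Gaussian design, least squares finds the direction of $\beta^*$ when
$$\operatorname{Cov}(Y,Z)\ne0.\tag{1.2}$$
Even links violate (1.2). Neykov, Wang and Liu [16] therefore introduced misspecified phase retrieval (MPR) models, defined by
$$\operatorname{Cov}(Y,Z^2)>0.\tag{1.3}$$
For $X\sim\mathcal N(0,I_d)$, they estimated an $s$-sparse direction from $O(s^2\log d)$ observations. They closed by asking which links admit an efficient algorithm with optimal sample complexity.

Their method is agnostic about the link, but it relies on the design. Gaussianity makes $\mathbb E[Y(XX^\top-I_d)]$ a multiple of $\beta^*\beta^{*\top}$, whereas for other designs this matrix can point elsewhere. We study their question when the design is unknown and arbitrary as well. The direction need not be identifiable in that setting, so our first target is the regression function.

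The answer is governed by the *crossing number* of $\varphi$, which is the largest number of times that $\varphi$ crosses a horizontal line. It equals one for monotone links and two for phase retrieval.

**Contributions.** Our main result, Theorem 3.2, concerns bounded responses and piecewise monotone links of crossing number at most $k$, where $k\ge2$. If $\varphi$ is $L$-Lipschitz and $|Z|\le R$, our estimator has $L^1$ error $\epsilon\le LR$ once
$$n\gtrsim (LR)^{2k}\epsilon^{-2k-2}\,d^{k/2}\log(nd).$$
The constant depends only on $k$ and the number of monotone pieces. The estimator is given only $k$ and runs in time $(nd)^{O(k)}$. No bound on $\|X\|_2$, $\|\beta^*\|_2$ or any condition number is needed. The theorem also covers sparse vectors, approximate SIMs, and discontinuous links when $Z$ has a bounded density.

Second, we recover the direction for even links that are nondecreasing on $\mathbb R_+$. This takes $\widetilde O(d)$ observations, or $\widetilde O(s^2)$ under sparsity, for any sub-Gaussian design with an independent Gaussian component (Theorem 3.5).

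Third, we give evidence from low-degree tests that the exponents cannot be improved (Theorem 4.1). Over the class of links with crossing number $k$, the Gaussian design is already the hardest one. Moreover, *every* continuous link with three or more crossings has a design on which such tests need about $d^{3/2}$ binary responses. Subject to the low-degree heuristic, this answers the distribution-free form of the question in [16] for Lipschitz piecewise monotone links. Nearly linear sample complexity is achievable for all designs with bounded index, and all bounded responses, exactly when the crossing number is at most two.

**Related Work.** For Gaussian designs, the generative exponent $k^\star$ gives the sample complexities $d^{k^\star/2}\vee d$ [4] and, for $s=o(\sqrt d)$, $s^{k^\star}$ [3]. These match statistical query lower bounds up to logarithms. Other work treats designs with a known density [23], independent sub-Gaussian coordinates [18], or spherical symmetry [9].

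Distribution-free algorithms are classical for *monotone* links [10, 11, 12]; see also [7]. For an even link, one can apply such methods to the lifted covariate $XX^\top$. When $\|X\|_2^2\asymp d$, the resulting guarantees require order $d^2$ observations. To our knowledge, no nearly linear bound was available for MPR under arbitrary designs, and no bound of order $d^{k/2}$ was available for larger $k$.

Our proof borrows several ideas.

- Sign-matching polynomials come from the theory of Chebyshev systems [13].
- Weak correlation on each level set of a predictor is turned into accuracy in [6, 11].
- Our rule for choosing forecasts is defensive forecasting [22].
- Its potential is that of matrix exponentiated gradient [8, 19], with a second-order correction as in [17].
- Odd $k$ uses the Cauchy–Schwarz step from the refutation of random and semirandom XOR formulas [1, 2].
- The lower bounds use hidden-direction designs [5] and a standard low-degree calculation [4, 15].

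The new technical step is Lemma 3.1. It controls all degree-$k$ polynomials of a bounded index at cost $d^{k/2}$, for an arbitrary list of covariates.

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. For a univariate polynomial, $\|\pi\|_1$ is the sum of its absolute coefficients. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, $\bar d=d+1$, and $\Phi_i(x)=(1,x)^{\otimes i}$. The symbol $\widetilde O$ hides powers of $\log(nd)$, and $n,d\ge2$. Running times count real arithmetic operations, exponentials and symmetric eigendecompositions.

**Organization.** §2 describes the links, §3 the estimators and their guarantees, and §4 the lower bounds. §5 discusses limitations. All proofs are in the appendices.

## 2 Links with Few Crossings

Throughout, $Y\in[0,1]$.

**Definition 2.1.** The *crossing number* $\kappa(\varphi)$ of $\varphi:\mathbb R\to[0,1]$ is the supremum of the integers $k$ for which there exist $c$ and $z_0<\dots<z_k$ with
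$$(\varphi(z_{i-1})-c)(\varphi(z_i)-c)<0,\qquad i=1,\dots,k.$$
We write $\varphi\in\mathcal F(k,J)$ if $\kappa(\varphi)\le k$ and $\mathbb R$ splits into at most $J$ intervals on each of which $\varphi$ is monotone.

This is the form that the moment conditions (1.2) and (1.3) take when the law of the index is arbitrary.

**Proposition 2.2.** Let $\varphi$ be continuous.

(i) If $\kappa(\varphi)\le k$, $Z$ is bounded and $\operatorname{Var}\varphi(Z)>0$, then $\operatorname{Cov}(\varphi(Z),Z^i)\ne0$ for some $i\le k$.

(ii) If $\kappa(\varphi)>k$, there is a $Z$ with a bounded, compactly supported density such that $\operatorname{Var}\varphi(Z)>0$ and all these covariances vanish.

We measure regularity by
$$o_\gamma(z)=\sup_{|z'-z|\le\gamma}|\varphi(z')-\varphi(z)|,\qquad \omega(\gamma)=\mathbb E\,o_\gamma(Z).$$
If $\varphi$ is $L$-Lipschitz, then $\omega(\gamma)\le L\gamma$. If instead $Z$ has density at most $\bar p$, then $\omega(\gamma)\le4J\bar p\gamma$ for every $\varphi\in\mathcal F(k,J)$. This follows because $\int o_\gamma$ is at most $2\gamma$ times the total variation of $\varphi$, which is at most $2J$.

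**Remark 2.3.** The class $\mathcal F(2,2)$ contains every link that first decreases and then increases, whether or not it is symmetric. This includes saturated and one-bit phase retrieval. An unbounded response can be replaced by $T(Y)$ for a strictly increasing $T:\mathbb R\to[0,1]$. The three examples of [16] are $Z^2+\varepsilon$, $|Z|+\varepsilon$ and $|Z+\varepsilon|$. With Gaussian noise, each then has an even mean link that increases on $\mathbb R_+$.

## 3 Distribution-Free Estimation

If $\kappa(\varphi)\le k$, then for every level $c$ some polynomial $\pi_c$ of degree at most $k$ has the sign of $\varphi-c$. Suppose we produce forecasts $u_t$ of $Y_t$, each before seeing $Y_t$, and keep
$$\sum_t(Y_t-u_t)\,\pi_{u_t}(Z_t)$$
small. The conditional mean of each term is $|\varphi(Z_t)-u_t|\,|\pi_{u_t}(Z_t)|$, so the forecasts must be accurate.

Since $\varphi$ and $\beta^*$ are unknown, we control such sums for all bounded indices at once. Treating $(X_t^\top\beta)^k$ as a general linear function of $\Phi_k(X_t)$ would cost $d^k$ observations. A matrix potential reduces the cost to $d^{k/2}$.

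**Features.** Let $h=\lfloor k/2\rfloor$ and $D=\bar d^{\,h}$. Lemma B.2 gives a linear change of coordinates for any finite list of vectors. Apply it to the list $\Phi_h(X_t)$ to obtain $v_t\in\mathbb R^D$, and to the list $\Phi_1(X_t)$ to obtain $w_t\in\mathbb R^{\bar d}$. Then
$$\|v_t\|_2^2\le2D,\quad \sum_tv_tv_t^\top\preceq nI,\quad \|w_t\|_2^2\le2\bar d,\quad\sum_tw_tw_t^\top\preceq nI.\tag{3.1}$$

**Residuals.** Put $\theta_0=1$ and $\theta_j(u)=\min\{1,(nu-j+1)_+\}$ for $1\le j\le n$. A forecast $u_t$ has residuals
$$r_{t,j}=\theta_j(u_t)(Y_t-u_t),\qquad 0\le j\le n.$$

**Matrices.** Define $\eta_t\in\mathbb R^n$ by $(\eta_t)_i=w_t^\top w_i\,\mathbb 1\{i>t\}$, and set
$$R_t=(v_t\otimes\eta_t)v_t^\top,\qquad N_{t,j}=\sum_{i<t}r_{i,j}(w_i^\top w_t)\,v_iv_i^\top,\qquad\Gamma=2n\sqrt{D\bar d}.$$
Let $A_{t,j}$ be the symmetric block diagonal matrix with the following blocks, where $\pm$ means that both signs are included:

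- (A0) $\pm\sqrt{\ell/n}\,\operatorname{diag}(\Phi_k(X_t))$;
- (A1) $\pm\sqrt{\ell/(nD)}\,v_tv_t^\top$, if $k$ is even;
- (A2) $\dfrac{\sqrt\ell}{\Gamma}\begin{pmatrix}0&R_t\\R_t^\top&0\end{pmatrix}$, if $k$ is odd;
- (A3) $\dfrac1{\Gamma\sqrt D}\,v_tv_t^\top\otimes N_{t,j}$, if $k$ is odd.

Here $\ell=\log((n+1)N_0)$, where $N_0$ is the order of $A_{t,j}$. Thus $\ell\le C_k\log(nd)$. Let $\overline A_{t,j}$ be obtained from $A_{t,j}$ by setting to zero its eigenvalues outside $[-1/2,1/2]$.

---

**Algorithm 1**

**input:** $(X_t,Y_t)_{t=1}^n$ and $k$.

1. Compute $v_t,w_t$. Set $S_{0,j}=0$ for $0\le j\le n$.
2. For $t=1,\dots,n$:
   - Form the continuous piecewise linear function $F_t(u)=\sum_j\theta_j(u)\operatorname{tr}(e^{S_{t-1,j}}\overline A_{t,j})$.
   - If $F_t(0)\le0$, let $u_t=0$. Otherwise let $u_t$ be the first zero of $F_t$ in $[0,1]$, or $1$ if there is none.
   - Set $S_{t,j}=S_{t-1,j}+r_{t,j}A_{t,j}-2A_{t,j}^2$.
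3. For a query $x$, let $u_t(x)$ be the $t$-th forecast when steps 1–2 are rerun with $X_t$ replaced by $x$. Return $\widehat m(x)=n^{-1}\sum_tu_t(x)$.

---

Each evaluation takes time $(nd)^{O(k)}$. The forecasts have the following deterministic property.

**Lemma 3.1.** For all $X_1,\dots,X_n\in\mathbb R^d$, all $Y_1,\dots,Y_n\in[0,1]$, and every $\beta$ with $\max_t|X_t^\top\beta|\le1$,
$$\max_{0\le j\le n,\ 0\le i\le k}\Big|\sum_tr_{t,j}(X_t^\top\beta)^i\Big|\le C\sqrt{n\,\ell\,\bar d^{\max(k,2)/2}}.$$

For MPR, an optional second step extracts a direction. It fits a quadratic to a level set of $\widehat m$. In the dense case put
$$\rho=\sqrt{d/n},\qquad\|B\|_\diamond=\|B\|_*.$$
If $\beta^*$ is known to be $s$-sparse, put
$$\rho=s/\sqrt n,\qquad\|B\|_\diamond=s^{-1}\sum_{i,j}|B_{ij}|.$$

---

**Algorithm 2** Optional Direction Estimate

**input:** $2n$ observations.

1. From the first $n$, compute $\widehat m$ with $k=2$, and the mean response $\overline Y$. Let $c=\overline Y+U/\log n$, with an independent $U\sim\mathrm{Unif}[-1,1]$.
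2. For each remaining observation, set $\xi_i=1$ if $\widehat m(X_i)>c$, and $\xi_i=-1$ otherwise.
3. With $\Lambda=\rho^{-1/6}$, minimize $\sum_{i>n}\big(1-\xi_i(X_i^\top BX_i-b)\big)_+$ over symmetric $B$ and real $b$ with $\|B\|_\diamond\le\Lambda$ and $|b|\le\Lambda$.
4. Return a unit eigenvector $\widehat\beta$ of the minimizer $\widehat B$ whose eigenvalue has largest absolute value.

---

### 3.1 Theoretical Guarantees

Let $(X_t,Y_t)$ be independent copies of an arbitrary pair $(X,Y)$ with $Y\in[0,1]$. Given $\beta^*$, $\varphi$ and $R>0$, define
$$\Delta=\mathbb E\big|\mathbb E[Y|X]-\varphi(Z)\big|,\qquad M=1\vee\max_{i\le d}\mathbb E|X^{(i)}|^{2k},$$
$$\alpha_n=\sqrt{\frac{\log(nd)}n}\;\min\Big\{d^{\max(k,2)/4},\ M\Big(1\vee\frac{\|\beta^*\|_1}R\Big)^k\Big\}.$$
Here $X^{(i)}$ is the $i$-th coordinate, and $M=\infty$ is allowed. Under model (1.1), $\Delta=0$. The risks below average over the sample and an independent $X$.

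**Theorem 3.2.** For every $\beta^*\in\mathbb R^d$, $\varphi\in\mathcal F(k,J)$ and $0<\gamma\le R$, Algorithm 1 satisfies
$$\mathbb E|\widehat m(X)-\varphi(Z)|\le\omega(\gamma)+C_k(R/\gamma)^k(J\alpha_n+\Delta)+n\,\mathbb P(|Z|>R).\tag{3.2}$$
If $k=2$ and $\varphi(z)=g(z^2)$ with $g$ nondecreasing and $L$-Lipschitz, then also
$$\mathbb E(\widehat m(X)-\varphi(Z))^2\le C(1+LR^2)(\alpha_n+\Delta)+n\,\mathbb P(|Z|>R).\tag{3.3}$$

Taking $\gamma=\epsilon/(2L)$ gives the sample sizes announced earlier.

**Corollary 3.3.** Assume (1.1) with $\varphi\in\mathcal F(k,J)$ and $k\ge2$. Suppose that $|Z|\le R$ almost surely, $\omega(\gamma)\le L\gamma$ for all $\gamma$, and $0<\epsilon\le LR$. The $L^1$ risk is at most $\epsilon$ provided that
$$n\ge C_kJ^2(LR)^{2k}\epsilon^{-2k-2}\,d^{k/2}\log(nd).$$
If $\beta^*$ is an $s$-sparse unit vector, it also suffices that
$$n\ge C_kJ^2M^2L^{2k}\epsilon^{-2k-2}\,(s\vee R^2)^k\log(nd).$$

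**Remark 3.4.** For a sub-Gaussian index, take $R\asymp\|Z\|_{\psi_2}\sqrt{\log n}$ in (3.2). This costs only logarithmic factors. For $k=2$ and a bounded index, the sparse sample size is of order $s^2\log(nd)$. That is the scaling of [16], with Gaussianity replaced by bounded fourth moments of the coordinates.

The next result needs no continuity of the link.

**Theorem 3.5.** Let $X=X'+\sigma G$, where $\sigma>0$ and $G\sim\mathcal N(0,I_d)$ is independent of $X'$. Suppose that $\|u^\top X\|_{\psi_2}\le K$ for all unit vectors $u$. Assume (1.1) with $\|\beta^*\|_2=1$, where $\varphi$ is even, nondecreasing on $\mathbb R_+$, and $\operatorname{Var}\varphi(Z)\ge v_0>0$. Then Algorithm 2 satisfies
$$\mathbb E\min_\pm\|\widehat\beta\pm\beta^*\|_2\le C(\sigma,K,v_0)\,\rho^{1/6}\log^4(nd).$$

The algorithm does not observe $X'$ or $G$, and it does not know $\sigma$ or the law of $X'$.

## 4 Computational Limits

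Fix a link $\varphi$ and a law $\nu$ with mean $\mu$ and variance $\varsigma^2>0$. Draw a unit vector $v$ from one of two priors:

- *Dense:* $v$ is uniform on $\{\pm d^{-1/2}\}^d$.
- *Sparse:* $v=s^{-1/2}\mathbb 1_S$ for a uniform $s$-subset $S$, where $d\ge s^2$.

Under $\mathbb P$, given $v$, the $n$ observations are independent copies of
$$X=\big(1,\ Wv+(I-vv^\top)G\big),\qquad Y\sim\mathrm{Bernoulli}(\varphi(Z)),$$
where $Z\sim\nu$, $W=(Z-\mu)/\varsigma$, and $G$ is an independent standard Gaussian vector. This is a SIM with $\beta^*=(\mu,\varsigma v)$. Under $\mathbb Q$, we have $X=(1,G)$, and $Y$ is independent of $X$ with the same marginal law.

An estimator with squared risk well below $\operatorname{Var}\varphi(Z)$ distinguishes $\mathbb P$ from $\mathbb Q$. One simply compares it with the best constant on $O(\operatorname{Var}(\varphi(Z))^{-2})$ held-out observations.

Let $\mathrm{Adv}_{\mathcal D}$ be the supremum of $\mathbb E_{\mathbb P}F/(\mathbb E_{\mathbb Q}F^2)^{1/2}$ over functions $F$ that are polynomials of degree at most $\mathcal D$ in the covariates and arbitrary in the responses. The relation $\mathrm{Adv}_{\mathcal D}\to1$ for polylogarithmic $\mathcal D$ is standard evidence against polynomial-time tests [15]. It is not a proof that none exists. Put $\tau=\sqrt{\mathcal D/d}$ for the dense prior and $\tau=\mathcal D/s$ for the sparse prior.

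**Theorem 4.1.**

(i) Let $k\in\{2,3\}$, and let $\varphi$ be any continuous link with $\kappa(\varphi)\ge k$. There is a $\nu$ with a bounded, compactly supported density such that $\operatorname{Var}\varphi(Z)>0$, and $\mathrm{Adv}_{\mathcal D}\to1$ whenever $n\tau^k\to0$.

(ii) For each $k\ge2$, there is a nonconstant Lipschitz $\varphi\in\mathcal F(k,k)$ such that, with $\nu=\mathcal N(0,1)$, we have $\mathrm{Adv}_{\mathcal D}\to1$ whenever $n\tau^k\to0$.

(iii) Let $\varphi(z)=z^2\wedge1$, and let $\epsilon\in(0,1)$, possibly depending on $n$. There is a $\nu$ on $[-1,1]$ such that $\operatorname{Var}\varphi(Z)=\epsilon^2/12$, and $\mathrm{Adv}_{\mathcal D}\to1$ whenever $n(\epsilon^4\tau^2+\tau^4)\to0$.

Part (i) supplies the link-by-link converse described in §1. Part (ii) places the known Gaussian barriers [3, 4] inside $\mathcal F(k,k)$, and so matches the powers $d^{k/2}$ and $s^k$. Part (iii) matches the squared risk $\sqrt{d/n}$ in (3.3) when $d\ll n\ll d^2$, up to logarithms. It does so even for a known quadratic link.

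## 5 Discussion

Within $\mathcal F(k,J)$, an arbitrary design with bounded index costs no more, in powers of the dimension, than the Gaussian design appears to require. For phase retrieval links, this gives nearly linear sample complexity without knowledge of either the link or the design.

These results do not subsume the Gaussian theory. Condition (1.3) allows links with many crossings, and [16] obtains a parametric rate for the direction. We do not claim optimality for the rate in Theorem 3.5 or for the power of $\epsilon$ in Corollary 3.3. For $k\ge4$, our lower bound matches the upper bound over the class $\mathcal F(k,k)$. The exact exponent of each individual link remains open.

## A Auxiliary Results

We use the following known facts.

**Fact A.1** (Approximate optimal design [14]). If $x_1,\dots,x_n$ span $\mathbb R^D$, one can compute in polynomial time a probability vector $\mu$ such that $\Sigma_\mu=\sum_i\mu_ix_ix_i^\top$ is invertible and $\max_tx_t^\top\Sigma_\mu^{-1}x_t\le2D$.

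**Fact A.2** (Golden–Thompson). For symmetric $A,B$, we have $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

**Fact A.3** (Hypercontractivity [21]). A polynomial $P$ of degree at most two in Gaussian variables satisfies $\mathbb EP^4\le81(\mathbb EP^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(|P|\ge\|P\|_{L^2}/2)\ge1/144$.

**Fact A.4** (Bernstein's inequality and a net argument [20]). Let $X_i$ be independent with $\|u^\top X_i\|_{\psi_2}\le K$ for all unit $u$. Let $\zeta_i$ be independent random signs, and put $E=n^{-1}\sum_i\zeta_iX_iX_i^\top$. Then
$$\mathbb E\|E\|\le C_K\Big(\sqrt{\frac dn}+\frac dn\Big),\qquad\mathbb E\max_{i,j}|E_{ij}|\le C_K\Big(\sqrt{\frac{\log d}n}+\frac{\log d}n\Big).$$

## B Preliminary Proofs

**Lemma B.1.** Let $\kappa(\varphi)\le k$. For each $c\in[0,1]$ there is a polynomial $\pi_c$ of degree at most $k$, with $\|\pi_c\|_1\le1$, such that the following hold for $z\in[-1,1]$ and $0<\gamma\le1$:

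(i) $(\varphi(z)-c)\pi_c(z)\ge0$.

(ii) $|\varphi(z)-c|\le o_\gamma(z)+(2/\gamma)^k(\varphi(z)-c)\pi_c(z)$.

(iii) If $\varphi\in\mathcal F(k,J)$, then $\|\pi_0\|_1+\sum_{j=1}^n\|\pi_{j/n}-\pi_{(j-1)/n}\|_1\le6J$.

*Proof.* Let $E_c=\{z\in[-1,1]:\varphi(z)>c\}$. A finite sequence of points alternating in and out of $E_c$ alternates strictly around some level slightly above $c$. Hence $[-1,1]$ splits into consecutive nonempty intervals $I_0,\dots,I_r$ with $r\le k$, alternately inside and outside $E_c$. Some of them may be single points. Let $t_1\le\dots\le t_r$ be their meeting points, and put
$$\pi_c(z)=\pm\prod_{i=1}^r\frac{z-t_i}2,$$
with the plus sign exactly when $I_r\subset E_c$. This gives (i). The bound $\|\pi_c\|_1\le1$ holds because the norm is submultiplicative.

For (ii), first suppose that $|z-t_i|<\gamma$ for some $i$. Then both $E_c$ and its complement have points within $\gamma$ of $z$, so $|\varphi(z)-c|\le o_\gamma(z)$. Otherwise $|\pi_c(z)|\ge(\gamma/2)^k$, and (ii) follows from (i).

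For (iii), intersect the monotone pieces with $[-1,1]$. As $c$ increases, each piece goes from fully covered by $E_c$, to partly covered, to uncovered. Thus at most $2J$ grid steps change the status of any piece, and each such step contributes at most $2$.

During any other step, the in-and-out pattern is unchanged. The sign of $\pi_c$ and the roots at junctions between pieces therefore stay fixed. There is one further root in each partly covered piece, and it moves monotonically within that piece. The total movement is at most $2$, and moving a root by $\delta$ changes $\pi_c$ by at most $\delta/2$ in norm. The sum in (iii) is thus at most $1+4J+1\le6J$. ∎

*Proof of Proposition 2.2.* For (i), rescale so that $|Z|\le1$, and take $c=\mathbb E\varphi(Z)$. By continuity, $\varphi=c$ at every root of $\pi_c$. Hence $(\varphi-c)\pi_c>0$ wherever $\varphi\ne c$, and $\operatorname{Cov}(\varphi(Z),\pi_c(Z))>0$.

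For (ii), choose $c$ and disjoint nondegenerate compact intervals $I_0<\dots<I_{k+1}$ on which $\varphi-c$ is nonzero with alternating signs. Counting equations, there is a nonzero vector $a$ such that
$$\psi=(\varphi-c)\sum_ia_i\mathbb 1_{I_i}$$
is Lebesgue-orthogonal to $1,z,\dots,z^k$. If $\psi$ had at most $k$ sign changes, some polynomial of degree at most $k$ with roots in the gaps would have positive integral against it. So $\psi$ has $k+1$ sign changes, which forces all $a_i$ to be nonzero and of one sign. Normalize $\sum_ia_i\mathbb 1_{I_i}$ to a density. Then $\mathbb E\varphi(Z)=c$, the covariances vanish, and $\varphi(Z)$ is not constant. ∎

**Lemma B.2.** Given $x_1,\dots,x_n\in\mathbb R^D$, one can compute in polynomial time vectors $v_t$ with $\|v_t\|_2^2\le2D$ and $\sum_tv_tv_t^\top\preceq nI$, having the following property. Whenever $\max_t|x_t^\top a|\le1$, there is a $b$ with $\|b\|_2^2\le2$ and $v_t^\top b=x_t^\top a$ for all $t$.

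*Proof.* Work in the span of the $x_t$, and take $\mu$ from Fact A.1. Put
$$Q=\sum_t(\mu_t+1/n)x_tx_t^\top,\qquad v_t=Q^{-1/2}x_t,\qquad b=Q^{1/2}a.$$
The first two bounds follow from $Q\succeq\Sigma_\mu$ and $Q\succeq n^{-1}\sum_tx_tx_t^\top$. Finally, $\|b\|_2^2=\sum_t(\mu_t+1/n)(x_t^\top a)^2\le2$. ∎

## C Proofs for the First Step

**Lemma C.1.** For every $j$, Algorithm 1 satisfies
$$\sum_tr_{t,j}A_{t,j}\preceq2\sum_tA_{t,j}^2+\ell I.$$

*Proof.* For $|r|\le1$ and every real $a$,
$$e^{ra-2a^2}\le1+ra\,\mathbb 1\{|a|\le1/2\}.$$
For $|a|\le1/2$ this follows from $x-x^2\le\log(1+x)$ on $[-1/2,1/2]$. For $|a|>1/2$ the exponent is negative.

Apply this inequality to the eigenvalues of $A_{t,j}$, and use Fact A.2. Summing over $j$ gives
$$\sum_j\operatorname{tr}e^{S_{t,j}}\le\sum_j\operatorname{tr}e^{S_{t-1,j}}+(Y_t-u_t)F_t(u_t).$$
In each of the three cases defining $u_t$, the last term is nonpositive for every $Y_t\in[0,1]$. Therefore $\sum_j\operatorname{tr}e^{S_{n,j}}\le(n+1)N_0=e^\ell$, and so $S_{n,j}\preceq\ell I$. ∎

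*Proof of Lemma 3.1.* Fix $j$ and drop it from the notation. Let $z_t=X_t^\top\beta$. For $0\le p,q\le h$,
$$z_t^{p+q}=\Big(\frac{z_t^p+z_t^q}2\Big)^2-\Big(\frac{z_t^p-z_t^q}2\Big)^2.$$
Let $a_t$ denote either expression in parentheses. It is a linear function of $\Phi_h(X_t)$, and $|a_t|\le1$. By Lemma B.2, $a_t=v_t^\top b$ for some $b$ with $\|b\|_2^2\le2$.

*Even $k$.* It suffices to bound $|\sum_tr_ta_t^2|$. Put $\lambda=\sqrt{\ell/(nD)}$, and evaluate blocks (A1) of Lemma C.1 at $b$. By (3.1),
$$\Big|\sum_tr_ta_t^2\Big|\le2\lambda\sum_t\|v_t\|_2^2a_t^2+\frac{2\ell}\lambda\le6\sqrt{nD\ell}.$$
Since $D=\bar d^{\,k/2}$, this proves the even case.

*Odd $k$.* It suffices to bound $|\sum_tr_ta_t^2a_t'|$, where $a'_t$ is either identically $1$ or equal to $z_t$. By Lemma B.2, $a_t'=w_t^\top b'$ with $\|b'\|_2^2\le2$. The Cauchy–Schwarz inequality gives
$$\frac12\Big|\sum_tr_ta_t^2a_t'\Big|^2\le\Big\|\sum_tr_ta_t^2w_t\Big\|_2^2\le2n\bar d+2\sum_tr_ta_t^2\,b^\top N_tb.\tag{C.1}$$
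The second inequality expands the square and uses $b^\top N_tb=\sum_{i<t}r_ia_i^2\,w_i^\top w_t$.

We first bound $\sum_t\|N_tb\|_2^2$. By (3.1), $\|\eta_t\|_2^2\le n\|w_t\|_2^2\le2n\bar d$. Moreover,
$$R_t^\top R_t=\|v_t\|_2^2\|\eta_t\|_2^2\,v_tv_t^\top,\qquad R_tR_t^\top\preceq\|v_t\|_2^2\|\eta_t\|_2^2\,v_tv_t^\top\otimes I_n.$$
The sum over $t$ of either matrix is therefore at most $4n^2D\bar d\,I=\Gamma^2I$. Block (A2) of Lemma C.1 now yields
$$\Big\|\sum_tr_tR_t\Big\|\le3\Gamma\sqrt\ell.$$
The vector $\sum_ir_iR_ib=\sum_ir_ia_i\,v_i\otimes\eta_i$ lies in $\mathbb R^D\otimes\mathbb R^n$, and its $t$-th slice is $N_tb$. Consequently
$$\sum_t\|N_tb\|_2^2\le18\,\Gamma^2\ell.$$

Next, evaluate block (A3) of Lemma C.1 at $b\otimes b$, whose squared norm is at most $4$:
$$\sum_tr_ta_t^2\,b^\top N_tb\le\frac2{\Gamma\sqrt D}\sum_ta_t^2\|v_t\|_2^2\|N_tb\|_2^2+4\ell\,\Gamma\sqrt D\le76\,\ell\,\Gamma\sqrt D.$$
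Finally, $\Gamma\sqrt D=2nD\sqrt{\bar d}=2n\bar d^{\,k/2}$. Substituting in (C.1) completes the proof. ∎

*Proof of Theorem 3.2.* Replace $\beta^*$, $\varphi$ and $\gamma$ by $\beta^*/R$, $\varphi(R\,\cdot)$ and $\gamma/R$. The algorithm is unchanged, so we may assume $R=1$. Define
$$\mathcal E=\{\max_t|Z_t|\le1\},\qquad T=\max_{j\le n,\ i\le k}\Big|\sum_tr_{t,j}Z_t^i\Big|.$$

*Step 1: the residual moments.* We claim that
$$\mathbb E[T\mathbb 1_{\mathcal E}]\le C_kn\alpha_n.\tag{C.2}$$
Lemma 3.1 gives the first term of the minimum in $\alpha_n$. For the second, let $\phi$ be any coordinate of $\Phi_k$. Blocks (A0) give
$$\max_j\Big|\sum_tr_{t,j}\phi(X_t)\Big|\le2\sqrt{\ell/n}\sum_t\phi(X_t)^2+\sqrt{n\ell}.$$
By Hölder's inequality $\mathbb E\phi(X)^2\le M$, so the right side has mean at most $3M\sqrt{n\ell}$. Each $Z^i$ is a linear combination of coordinates of $\Phi_k(X)$, with absolute coefficients summing to $\|\beta^*\|_1^i$. Summing over $i\le k$ proves (C.2).

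*Step 2: the test polynomials.* Define
$$P(u,z)=\pi_0(z)+\sum_{j=1}^n\theta_j(u)\big(\pi_{j/n}(z)-\pi_{(j-1)/n}(z)\big).$$
For $u\in[(j-1)/n,j/n]$, this is a convex combination of $\pi_{(j-1)/n}(z)$ and $\pi_{j/n}(z)$. In particular, $|P(u,z)|\le1$ when $|z|\le1$. By Lemma B.1(iii),
$$\sum_t(Y_t-u_t)P(u_t,Z_t)\le6JT.$$
The forecast $u_t$ and the event $\mathcal E$ are determined by $X_1,\dots,X_n,Y_1,\dots,Y_{t-1}$. Given these variables, $Y_t$ has mean $\mathbb E[Y_t|X_t]$. Hence
$$\frac1n\sum_t\mathbb E\big[\mathbb 1_{\mathcal E}(\varphi(Z_t)-u_t)P(u_t,Z_t)\big]\le C_kJ\alpha_n+\Delta.\tag{C.3}$$

*Step 3: accuracy.* Apply Lemma B.1(ii) at the two grid points adjacent to $u$, and average with the weights defining $P$. For $|z|\le1$ this gives
$$|\varphi(z)-u|\le o_\gamma(z)+(2/\gamma)^k\big[(\varphi(z)-u)P(u,z)+2/n\big].$$
Use this inequality on $\mathcal E$, and bound the loss by one elsewhere. Since $1/n\le\alpha_n$, (C.3) shows that $n^{-1}\sum_t\mathbb E|u_t-\varphi(Z_t)|$ is at most the right side of (3.2).

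The forecast $u_t$ does not use $Y_t$, so $(u_t(X),Z)$ has the same law as $(u_t,Z_t)$. Jensen's inequality now gives (3.2).

For (3.3), the rescaled function $g$ is $LR^2$-Lipschitz. In Lemma B.1, either $\pi_c=\pm1$, or $\pi_c(z)=(z^2-t^2)/4$ with $g(t^2)=c$. In both cases,
$$(\varphi(z)-c)^2\le(1+4LR^2)(\varphi(z)-c)\pi_c(z).$$
Repeating Step 3 with this inequality proves (3.3). ∎

## D Proofs for the Second Step

In this appendix, constants depend only on $\sigma$, $K$ and $v_0$. We write $\beta=\beta^*$.

**Lemma D.1.** Let $X$ be as in Theorem 3.5, and let $1/C\le t\le C$. Let $q(x)=x^\top Bx-b$ with $B$ symmetric, and put
$$e=\mathbb P\big(q(X)(Z^2-t^2)\le0\big).$$
Then any unit eigenvector of $B$ whose eigenvalue has largest absolute value is within $C'e$ of $\pm\beta$.

*Proof.* We may assume that $e$ is smaller than a suitable constant. Since $\mathbb E(\beta^\top X')^2\le\mathbb EZ^2\le C$, Markov's inequality provides a point $x'$ with $|\beta^\top x'|\le C$ at which the conditional error probability is at most $2e$. Condition on $X'=x'$.

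Let $\Pi=I-\beta\beta^\top$ and $V=\Pi G$. Then $X=Z\beta+\Pi x'+\sigma V$. The variables $Z$ and $V$ are independent, and the density of $Z$ is at least $1/C$ on $[-2t,2t]$. Write
$$q(X)=Q(Z,V),\qquad Q(z,V)=a(z^2-t^2)+z\,q_1(V)+q_2(V),$$
where $a=\beta^\top B\beta$, $q_1$ is affine and $q_2$ is quadratic.

Fix $\delta\in(C_1e,t)$, with $C_1$ large. By averaging, there are $z_-\in(t-\delta,t)$ and $z_+\in(t,t+\delta)$ at each of which the conditional error probability is at most $1/500$. With probability at least $1-3/500$, we thus have both
$$Q(z_-,V)<0<Q(z_+,V)\qquad\text{and}\qquad|q_1(V)|\le\sqrt{500}\,\|q_1\|_{L^2}.$$
On this event, $Q(\cdot,V)$ has a zero within $\delta$ of $t$, so
$$|Q(t,V)|\le C\delta\big(|a|+\|q_1\|_{L^2}\big).$$
Because $3/500<1/144$, Fact A.3 gives the same bound for $\|Q(t,\cdot)\|_{L^2}$, with a larger constant. The same argument applies at $-t$.

Now $Q(\pm t,\cdot)=\pm tq_1+q_2$. Hence, for small $\delta$,
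$$\|q_1\|_{L^2}+\|q_2\|_{L^2}\le C\delta|a|.$$
In particular $a\ne0$, since otherwise $Q\equiv0$ and the conditional error would be one. The top-degree Hermite components give
$$\|q_1\|_{L^2}\ge2\sigma\|\Pi B\beta\|_2,\qquad\|q_2\|_{L^2}\ge\sqrt2\,\sigma^2\|\Pi B\Pi\|_F.$$
It follows that $\|B-a\beta\beta^\top\|_F\le C\delta|a|$. Apply the Davis–Kahan theorem and let $\delta\downarrow C_1e$. ∎

*Proof of Theorem 3.5.* Put $\mathcal L=\log(nd)$. We may assume that $\rho\le1$ and that $n$ exceeds a constant, since otherwise the bound is trivial.

*The labels.* The density of $Z$ is at most $1/(\sigma\sqrt{2\pi})$, so $\omega(\gamma)\le C\gamma$. Choose $R=C\sqrt{\log n}\ge1$ with
$$\mathbb E[(1+Z^2)\mathbb 1\{|Z|>R\}]\le n^{-2}.$$
In both the dense and the sparse case, $\alpha_n\le C\rho\sqrt{\mathcal L}$. Theorem 3.2 with $\gamma=\rho^{1/3}$ gives
$$\mathbb E|\widehat m(X)-\varphi(Z)|\le C\rho^{1/3}\mathcal L^{3/2}.$$
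For a fresh $X$, let $\xi$ be its label in Algorithm 2. Define $\xi^*$ in the same way, with $\varphi(Z)$ in place of $\widehat m(X)$. The conditional density of $c$ is at most $(\log n)/2$, so
$$\mathbb P(\xi\ne\xi^*)\le C\rho^{1/3}\mathcal L^{5/2}.\tag{D.1}$$

*The level.* Let $\mu=\mathbb EY$. The positive and negative parts of $\varphi(Z)-\mu$ each have mean at least $v_0/2$. Hence each of the events $\varphi(Z)>\mu+v_0/4$ and $\varphi(Z)<\mu-v_0/4$ has probability at least $v_0/4$.

By Chebyshev's inequality, $\mathcal G=\{|c-\mu|\le v_0/4\}$ fails with probability at most $C/n$. On $\mathcal G$ we have $\xi^*=\operatorname{sign}(Z^2-t^2)$ almost surely, for some $t=t(c)$. Both signs have probability at least $v_0/4$. The density and tail bounds for $Z$ then imply $1/C\le t\le C$.

*The convex program.* On $\mathcal G$, the quadratic
$$q^*(x)=\Lambda\,\frac{(x^\top\beta)^2-t^2}{1+t^2}$$
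is feasible, and
$$(1-\xi q^*(X))_+\le\mathbb 1\{|q^*(X)|\le1\}+\mathbb 1\{\xi\ne\xi^*\}\big(1+\Lambda(1+Z^2)\big).$$
The first term has mean at most $C/\Lambda$. By (D.1) and the choice of $R$, the second has mean at most $C\Lambda\rho^{1/3}\mathcal L^{7/2}$.

Given the first half of the sample and $U$, the pairs $(X_i,\xi_i)$ for $i>n$ are i.i.d. By symmetrization, contraction and Fact A.4, the expected hinge risk of the minimizer $\widehat q$ exceeds that of $q^*$ by at most $C\Lambda\rho\mathcal L$. Also,
$$\mathbb 1\{\xi^*\widehat q(X)\le0\}\le(1-\xi\widehat q(X))_++\mathbb 1\{\xi\ne\xi^*\}.$$
Since $\Lambda=\rho^{-1/6}$, we obtain
$$\mathbb P\big(\mathcal G,\ \widehat q(X)(Z^2-t^2)\le0\big)\le C\rho^{1/6}\mathcal L^4.$$
Apply Lemma D.1 conditionally on the sample and $U$, and add the contribution $C/n$ of $\mathcal G^c$. ∎

## E Proofs for the Computational Limits

Let $H_i$ be the orthonormal Hermite polynomials. Put $\zeta_i(Y)=\mathbb E[H_i(W)|Y]$ and $\lambda_i^2=\mathbb E\zeta_i(Y)^2$.

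**Lemma E.1.** $\mathrm{Adv}_{\mathcal D}^2\le\exp\big(n\sum_{i=1}^{\mathcal D}\lambda_i^2\tau^i\big)$.

*Proof.* Omit the constant coordinate of $X$. For a multi-index $a$, the Hermite generating function gives
$$\mathbb E_{\mathbb P}[H_a(X)|Y,v]=\sqrt{|a|!/a!}\;v^a\,\zeta_{|a|}(Y).$$
The responses have the same law under $\mathbb P$ and $\mathbb Q$, and they are independent of $v$. Expand $F$ in the Hermite basis conditionally on the responses. By the multinomial theorem,
$$\mathrm{Adv}_{\mathcal D}^2=\sum_{m=0}^{\mathcal D}\mathbb E(v^\top v')^m\sum_{i_1+\dots+i_n=m}\ \prod_{t=1}^n\lambda_{i_t}^2,$$
where $v'$ is an independent copy of $v$.

For the dense prior, $\mathbb E(v^\top v')^m\le(m/d)^{m/2}$. For the sparse prior, the $r$-th factorial moment of $|S\cap S'|$ is at most $(s^2/d)^r\le1$. Its $m$-th moment is therefore at most the $m$-th Bell number, which is at most $m^m$. In both cases, $\mathbb E(v^\top v')^m\le\tau^m$ for $m\le\mathcal D$. Thus
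$$\mathrm{Adv}_{\mathcal D}^2\le\Big(1+\sum_{i=1}^{\mathcal D}\lambda_i^2\tau^i\Big)^n,$$
and the lemma follows. ∎

*Proof of Theorem 4.1.* In each part, the hypothesis forces $\tau\to0$. The $\lambda_i$ are bounded uniformly in $i$. For Gaussian $W$ this is Jensen's inequality. For bounded $W$ it follows from Cramér's inequality $|H_i(w)|\le Ce^{w^2/4}$. By Lemma E.1, it remains to examine the first few coefficients.

(i) Take $\nu$ from Proposition 2.2(ii), applied with $k-1$. For $1\le i<k$ we have $\operatorname{Cov}(Y,H_i(W))=0$. Since $Y$ is binary, this gives $\zeta_i(Y)=\mathbb EH_i(W)$. The latter is zero, because $i\le2$ and $W$ is standardized.

(ii) Let $[z]_T$ denote $z$ clipped to $[-T,T]$, and let $Z\sim\mathcal N(0,1)$. As $T\to\infty$, the matrix $(\mathbb E[Z]_T^iZ^j)_{0\le i,j<k}$ tends to an invertible Gram matrix. For large $T$ there is therefore a monic polynomial $p$ of degree $k$ with
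$$\mathbb E\big[p([Z]_T)Z^j\big]=0,\qquad 0\le j<k.$$
Take $\varphi(z)=1/2+\delta\,p([z]_T)$ with $\delta>0$ small. This link is nonconstant and Lipschitz, and it belongs to $\mathcal F(k,k)$. As in (i), $\zeta_i(Y)=\mathbb EH_i(Z)=0$ for $1\le i<k$.

(iii) Let $Z=\pm\sqrt{(1+\epsilon U)/2}$, with $U\sim\mathrm{Unif}[-1,1]$ and an independent fair sign. Then $W^2=1+\epsilon U\le2$ and $\varphi(Z)=(1+\epsilon U)/2$, which has variance $\epsilon^2/12$. Symmetry gives $\lambda_1=\lambda_3=0$. Finally, $\mathbb E[U|Y]=(2Y-1)\epsilon/3$, so $\lambda_2^2=\epsilon^4/18$. ∎
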